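\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\vect}{vec}

\begin{document}

\title{A short proof of the oracle inequality for covariance estimation by model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary and self-contained proof of the oracle inequality of Bigot, Biscay, Loubes and Mu\~niz for penalized covariance estimation. The triangle inequality reduces the problem to the error of the sample covariance, and each single term of the sum over models in their remainder already dominates this error. No concentration inequality and no union bound are needed. The proof covers all moments of the loss, with explicit constants and a weaker moment assumption.
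\end{abstract}

\noindent\textbf{Keywords}: Covariance estimation, Model selection, Oracle inequality, Moment inequality.\\
\textbf{Subject Class. MSC}: 62G05, 60E15.

\section{Introduction}

A nonparametric estimator of the covariance of a stochastic process should itself be a covariance. One way to ensure this is to expand the process on finitely many functions and to take the empirical covariance of the expansion. The functions must then be chosen from the data.

Let $X$ be a centered real process, and let $\x_1,\dots,\x_N$ be independent copies of the vector $(X(t_1),\dots,X(t_n))^T$, where the points $t_j$ are fixed. Bigot, Biscay, Loubes and Mu\~niz \cite{BBLM10} choose the expansion by penalized least squares on the matrices $\x_i\x_i^T$. Their main result, Theorem~3.3, bounds the moments of the loss by a multiple of the best quadratic risk in the collection of models, plus a remainder of order $1/N$ which contains a sum over the models. In this paper we prove that theorem in three short steps.
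\begin{enumerate}
\item[$i)$] For every sample, the loss is bounded in terms of the best risk and of the error of the sample covariance.
\item[$ii)$] The squared $L^p$ norm of this error is at most $8(p-1)\mu^2/N$, where $\mu^p=\E\|\x_1\x_1^T\|^p$.
\item[$iii)$] The variance term of any model is at most $\mu^2/N$. Since the remainder of \cite{BBLM10} involves negative powers of these variances, it dominates $\mu^2/N$.
\end{enumerate}

The proof in \cite{BBLM10} extends the regression theory of Baraud \cite{Bar00} to vector observations. It derives a deviation bound for quadratic forms from a moment inequality for suprema of empirical processes, treats the cross terms by Rosenthal's inequality, takes a union bound over the models and integrates the tails. The same route is followed in \cite{BLL12} for an estimated penalty. The work closest to the present one is that of Lescornel, Loubes and Chabriac \cite[Theorem 4.3]{LLC14}. They discard the penalty of the selected model and compare the estimator with the sample covariance, and step $i)$ is a pathwise form of their idea. However, their theorem concerns a different penalty and only the quadratic risk, and it has a different remainder. Step $ii)$ is a classical inequality of Marcinkiewicz--Zygmund type, which we prove in a few lines. To our knowledge, step $iii)$, which shows that such simple tools give the whole theorem of \cite{BBLM10}, has not been observed before.

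Section~\ref{s:frame} describes the estimator and Section~\ref{s:oracle} states the oracle inequality. Section~\ref{s:tools} states the two bounds on which it rests. All proofs are in the Appendix.

\section{Framework for Covariance Estimation}\label{s:frame}

\subsection{Notations}

The space $\mathcal S_n$ of symmetric $n\times n$ matrices carries the scalar product $\langle A,B\rangle=\Tr(AB^T)$ and the Frobenius norm $\|\cdot\|$. For a random matrix $Z$ we write $|Z|_p=(\E\|Z\|^p)^{1/p}$. We assume $\E\|\x_1\x_1^T\|^2<\infty$ and set
\[
\Sigma=\E(\x_1\x_1^T),\qquad S=\frac1N\sum_{i=1}^N\x_i\x_i^T,\qquad \Phi=V\big(\vect(\x_1\x_1^T)\big),
\]
where $\vect$ stacks the columns of a matrix and $V$ denotes the covariance matrix of a random vector.

\subsection{Models and estimators}

Let $\{G_m:m\in\mathcal M\}$ be a finite family of nonzero deterministic design matrices with $n$ rows. The columns of $G_m$ list the values at $t_1,\dots,t_n$ of the functions used in model $m$. Let $\Pi_m=G_m(G_m^TG_m)^-G_m^T$ be the orthogonal projector onto their span, and put
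\[
\Sigma_m=\Pi_m\Sigma\Pi_m,\qquad D_m=\Tr(\Pi_m)\ge1,\qquad
\delta_m^2=\frac{\Tr\big((\Pi_m\otimes\Pi_m)\Phi\big)}{D_m},
\]
and $\delta_{\sup}^2=\max_m\delta_m^2$. The least squares estimator $\widehat\Sigma_m$ minimizes
\[
L_N(\Gamma)=\frac1N\sum_{i=1}^N\|\x_i\x_i^T-\Gamma\|^2
\]
over the space $\mathcal S(G_m)=\{G_m\Psi G_m^T:\Psi\text{ symmetric}\}$. For $\theta>0$, the estimator of \cite{BBLM10} is $\widetilde\Sigma=\widehat\Sigma_{\widehat m}$, where
\begin{equation}\label{select}
\widehat m\in\arg\min_{m\in\mathcal M}\big\{L_N(\widehat\Sigma_m)+\pen(m)\big\},
\qquad \pen(m)=(1+\theta)\frac{\delta_m^2D_m}{N}.
\end{equation}
Ties are broken in any measurable way.

\section{Oracle Inequality for the Penalized Estimator}\label{s:oracle}

\subsection{Least Squares in a Fixed Model}

The following facts appear in \cite{BBLM10}. They amount to Pythagoras' theorem, and we include their proof.

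\begin{prop}\label{p:ls}
The difference $L_N(\Gamma)-\|S-\Gamma\|^2$ does not depend on $\Gamma$. The orthogonal projections of $S$ and $\Sigma$ onto $\mathcal S(G_m)$ are $\widehat\Sigma_m=\Pi_mS\Pi_m$ and $\Sigma_m$, and
\begin{equation}\label{risk}
\E\|\Sigma-\widehat\Sigma_m\|^2=\|\Sigma-\Sigma_m\|^2+\frac{\delta_m^2D_m}{N}.
\end{equation}
\end{prop}

\subsection{Main Result}

Denote the risk of the oracle by
\[
R^*=\min_{m\in\mathcal M}\Big(\|\Sigma-\Pi_m\Sigma\Pi_m\|^2+\frac{\delta_m^2D_m}{N}\Big).
\]
The statement involves $\delta_m^{-p}$, so we suppose that the $\delta_m$ are positive. The degenerate case is settled in Remark~\ref{r:zero}.

\begin{thm}\label{t:main}
Let $p\ge2$ be such that $\mu=|\x_1\x_1^T|_p<\infty$, and let $0<q\le p/2$. Set $K(\theta)=2(1+\theta)$, $c_p=64(p-1)$ and
\[
\Delta_p^q=c_p^{\,q}\;\E\|\x_1\x_1^T\|^p\sum_{m\in\mathcal M}\delta_m^{-p}D_m^{-(p/2-1-q)}.
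\]
Then
\begin{equation}\label{main}
\big(\E\|\Sigma-\widetilde\Sigma\|^{2q}\big)^{1/q}
\le K(\theta)R^*+\frac{c_p\,\mu^2}{N}
\le K(\theta)R^*+\frac{\Delta_p}{N}\,\delta_{\sup}^2 .
\end{equation}
For $q=1$ this gives
\begin{equation}\label{quad}
\E\|\Sigma-\widetilde\Sigma\|^2\le K(\theta)\min_{m\in\mathcal M}\E\|\Sigma-\widehat\Sigma_m\|^2+\frac{\Delta_p}{N}\,\delta_{\sup}^2 .
\end{equation}
\end{thm}

This contains Theorem~3.3 of \cite{BBLM10}, with the explicit constant $C'(\theta,p,q)=c_p^{\,q}$. That theorem assumes $p>2(1+q)$ and has an additional factor $2^{(1/q-1)_+}\ge1$ on the right. Its proof gives the larger constant $K(\theta)=(2+8/\theta)(1+\theta)$.

\begin{rem}\label{r:zero}
The first inequality in \eqref{main} does not require $\delta_m>0$. If some but not all of the $\delta_m$ vanish, the last term of \eqref{main} is infinite. If they all vanish, no remainder is needed. Indeed, the penalty is then zero and $\widehat\Sigma_m=\Sigma_m$ almost surely. Hence $\|S-\widehat\Sigma_m\|^2=\|S\|^2-\|\Sigma_m\|^2$ and $\|\Sigma-\Sigma_m\|^2=\|\Sigma\|^2-\|\Sigma_m\|^2$ have the same minimizers, so that $\|\Sigma-\widetilde\Sigma\|^2=R^*$.
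\end{rem}

\begin{rem}
The second inequality in \eqref{main} explains why a short proof exists. The remainder of \cite{BBLM10} is at least a constant times the risk $\Tr(\Phi)/N$ of the sample covariance. One can therefore afford the whole error $S-\Sigma$, without controlling its projection on each model. This is a feature of the covariance problem, where the $N$ observations have a common mean. The general regression results of \cite[Section 4]{BBLM10}, which serve as tools there, are neither used nor reproved here.
\end{rem}

\section{Two Elementary Bounds}\label{s:tools}

\subsection{Pathwise Bound for the selected estimator}

\begin{prop}\label{p:path}
For every sample and every $m\in\mathcal M$,
\[
\|\Sigma-\widetilde\Sigma\|\le\big(\|\Sigma-\Sigma_m\|^2+\pen(m)\big)^{1/2}+2\|S-\Sigma\| .
\]
\end{prop}

The only property of the penalty that is used is its nonnegativity.

\subsection{Moment Bound for a sum of independent matrices}

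\begin{prop}\label{p:mom}
Let $p\ge2$ and let $U_1,\dots,U_N$ be i.i.d.\ centered random matrices with $|U_1|_p<\infty$. Then
\[
|U_1+\dots+U_N|_p^2\le2(p-1)\,N\,|U_1|_p^2 .
\]
\end{prop}

Bounds of this kind go back to \cite{MZ37}; see \cite{Pin94} and \cite{Rio09} for vector-valued and sharper versions. The proof given below is a leave-one-out form of the argument used for moment bounds in Stein's method \cite{Cha07}.

\section{Appendix}

\subsection{Proof of the preliminary result}

\begin{proof}[Proof of Proposition~\ref{p:ls}]
Since $\sum_i(\x_i\x_i^T-S)=0$, we have $L_N(\Gamma)=L_N(S)+\|S-\Gamma\|^2$. Thus $\widehat\Sigma_m$ is the projection of $S$ onto $\mathcal S(G_m)$. The map $A\mapsto\Pi_mA\Pi_m$ is self-adjoint on $\mathcal S_n$. It takes its values in $\mathcal S(G_m)$ because $\Pi_m=\Pi_m^T$ has the form $G_mB$, and it fixes that space pointwise because $\Pi_mG_m=G_m$. So it is the orthogonal projection onto $\mathcal S(G_m)$, and
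\[
\|\Sigma-\widehat\Sigma_m\|^2=\|\Sigma-\Sigma_m\|^2+\|(\Pi_m\otimes\Pi_m)\vect(S-\Sigma)\|^2 .
\]
Here $\Pi_m\otimes\Pi_m$ is an orthogonal projector, and $\vect(S-\Sigma)$ is centered with covariance $\Phi/N$. Taking expectations gives \eqref{risk}.
\end{proof}

\subsection{Proof of the oracle inequality}

\begin{proof}[Proof of Proposition~\ref{p:path}]
Put $e=\|S-\Sigma\|$ and $b=\|\Sigma-\Sigma_m\|$. As $\widehat\Sigma_m$ is the point of $\mathcal S(G_m)$ nearest to $S$, we have $\|S-\widehat\Sigma_m\|\le\|S-\Sigma_m\|\le e+b$. By \eqref{select}, Proposition~\ref{p:ls} and $\pen(\widehat m)\ge0$,
\[
\|S-\widetilde\Sigma\|^2\le(e+b)^2+\pen(m)\le\Big(e+\sqrt{b^2+\pen(m)}\Big)^2 .
\]
Now use $\|\Sigma-\widetilde\Sigma\|\le e+\|S-\widetilde\Sigma\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Apply Proposition~\ref{p:path} to a model attaining $R^*$, and square:
\[
\|\Sigma-\widetilde\Sigma\|^2\le2(1+\theta)R^*+8\|S-\Sigma\|^2 .
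\]
The matrix $S-\Sigma$ is the average of the centered matrices $U_i=\x_i\x_i^T-\Sigma$, and $|U_1|_p\le\mu+\|\Sigma\|\le2\mu$. Proposition~\ref{p:mom} thus gives $|S-\Sigma|_p^2\le8(p-1)\mu^2/N$. By Jensen's inequality ($2q\le p$) and Minkowski's inequality in $L^{p/2}$,
\[
\big(\E\|\Sigma-\widetilde\Sigma\|^{2q}\big)^{1/q}\le|\Sigma-\widetilde\Sigma|_p^2\le2(1+\theta)R^*+\frac{64(p-1)\mu^2}{N}.
\]
This is the first inequality in \eqref{main}.

For the second, fix any $m\in\mathcal M$. Since $\Pi_m\otimes\Pi_m$ is an orthogonal projector and $\Phi$ is nonnegative definite,
\[
\delta_m^2D_m\le\Tr(\Phi)\le\E\|\x_1\x_1^T\|^2\le\mu^2 .
\]
Using $q-p/2\le0$, and then $\delta_m\le\delta_{\sup}$ and $D_m\ge1$, we get
\[
\mu^{2q}=\mu^p(\mu^2)^{q-p/2}\le\mu^p(\delta_m^2D_m)^{q-p/2}
\le\delta_{\sup}^{2q}\;\mu^p\,\delta_m^{-p}D_m^{-(p/2-1-q)} .
\]
After multiplication by $c_p^{\,q}$, the right-hand side is one term of the sum $\delta_{\sup}^{2q}\Delta_p^q$. Hence $c_p\mu^2\le\Delta_p\delta_{\sup}^2$, which completes \eqref{main}. Finally, \eqref{quad} follows from \eqref{main} and \eqref{risk}.
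\end{proof}

\subsection{Proof of the moment inequality}

\begin{proof}[Proof of Proposition~\ref{p:mom}]
For $p=2$ the variances add, so let $p>2$. The map $\psi(A)=\|A\|^{p-2}A$ is continuously differentiable. Its derivative vanishes at $0$, and at $A\neq0$ it is
\[
H\mapsto\|A\|^{p-2}H+(p-2)\|A\|^{p-4}\langle A,H\rangle A,
\]
which has norm at most $(p-1)\|A\|^{p-2}$. By the mean value inequality,
\begin{equation}\label{mv}
\|\psi(A)-\psi(B)\|\le(p-1)\big(\|A\|^{p-2}+\|B\|^{p-2}\big)\|A-B\| .
\end{equation}
Let $T=U_1+\dots+U_N$ and $T'=T-U_N$. Since $U_N$ is centered and independent of $T'$, we have $\E\langle U_N,\psi(T')\rangle=0$ and, by Jensen's inequality, $|T'|_p\le|T|_p<\infty$. By exchangeability of the $U_i$, then \eqref{mv} and H\"older's inequality,
\begin{align*}
|T|_p^p=\E\langle T,\psi(T)\rangle
&=N\,\E\langle U_N,\psi(T)-\psi(T')\rangle\\
&\le(p-1)N\,\E\Big[\|U_N\|^2\big(\|T\|^{p-2}+\|T'\|^{p-2}\big)\Big]\\
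&\le2(p-1)N\,|U_1|_p^2\,|T|_p^{p-2}.
\end{align*}
If $|T|_p=0$ there is nothing to prove. Otherwise, divide by $|T|_p^{p-2}$.
\end{proof}

\end{document}
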